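# The most probable string without a bound on its length

Claude

*Autonomous unpublished manuscript*

**Abstract**

De la Higuera and Oncina showed that a string of probability larger than $p$ can be found in time polynomial in $1/p$ and in a bound on its length. For probabilistic context-free grammars this bound may have to be exponential, even when $p$ is a constant. We remove it. A deterministic algorithm approximates the probabilities of all strings at once, within $\varepsilon$, in time $\varepsilon^{-2}$ times a polynomial in the size of the grammar and $\log(1/\varepsilon)$. It accepts any grammar and returns the probable strings in compressed form. A tolerance is necessary, as the exact problem is $\mathcal{NP}$-hard for $p=1/2$. The algorithm also approximates the $L_\infty$ and $L_2$ distances between two grammars. For probabilistic finite automata we solve the unbounded problem exactly with a number of operations linear, instead of quadratic, in $1/p$. This exponent is optimal under the strong exponential time hypothesis.

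*Keywords*: Probabilistic grammars, probabilistic automata, consensus string, straight-line programs.

## 1 Introduction

An ambiguous probabilistic machine can spread the probability of one string over many derivations. Its most probable string, or *consensus* string, can therefore be much harder to find than its most probable derivation. Sima'an [17] proved the problem $\mathcal{NP}$-hard for grammars. Goodman [8], Casacuberta and de la Higuera [2], and Lyngsø and Pedersen [13] did so for finite state models.

De la Higuera and Oncina [3] obtained the basic positive result: a string of length at most $b$ and of probability larger than $p$ can be found in time polynomial in $b$, $1/p$ and the size of the machine. They gave a Monte Carlo algorithm and a deterministic search through prefixes, and applied them to probabilistic finite automata (PFA) and probabilistic context-free grammars (PCFG). For a PFA with $n$ states the search takes $O(b|\Sigma|n^2/p)$ arithmetic operations.

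For PFA, the same authors later bounded $b$ by a polynomial in $n$ and $1/p$ [4]. An inequality of Norris, Peres and Zhai on hitting times [16, Proposition 1.1] gives $b=O(n/p)$, with which the search costs $O(|\Sigma|n^3/p^2)$. The A* algorithm of Gorman and Allauzen [9] is efficient in practice, but exponential in the worst case.

Less is known for grammars. De la Higuera, Scicluna and Nederhof [5] showed by enumeration that the consensus string is computable. They also proved that the $L_2$ distance between two PCFG cannot be computed exactly, and asked whether distances can be approximated in polynomial time.

To see the difficulty, let $A_0$ and $B_0$ rewrite to $a$. Let each of $A_{i+1}$ and $B_{i+1}$ rewrite to $A_iB_i$ or to $B_iA_i$, with probability $1/2$. Then $A_m$ generates a string of length $2^m$ with probability 1, and each derivation has probability $2^{1-2^m}$. A polynomial algorithm can neither write strings letter by letter nor judge them by their derivations.

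In this article we show that, for arbitrary PCFG, the probable strings can be found deterministically in polynomial time, whatever their length (Theorem 1). The algorithm subtracts a small amount from each inside probability and forgets the strings whose value drops to zero. This device comes from the frequent items algorithm of Misra and Gries [15]. Agarwal et al. [1] showed that its guarantee survives sums, and Kutzkov [12] used it for products of non-negative matrices. We show that it also survives concatenation and recursion, so that the error does not grow with the size of the derivations. For PFA we reduce the cost of the exact search to $O(|\Sigma|n^3/p)$ (Theorem 2).

Section 2 contains the definitions and Section 3 the two algorithms. In Section 4 we relate the length of a string to its probability. Section 5 gives lower bounds, and we conclude in Section 6. Grammars that are not in normal form are treated in the Appendix.

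## 2 Definitions and notations

### 2.1 Languages and series

Let $\Sigma$ be an alphabet, $\lambda$ the empty string and $\Sigma^+=\Sigma^\star\setminus\{\lambda\}$. We write $t_+=\max(t,0)$.

A *series* is a function $f:\Sigma^\star\to\mathbb R_{\ge0}$ whose *mass* $\|f\|_1=\sum_wf(w)$ is finite. Its *support* is the set of strings on which it is non-null, and $\|f\|_\infty=\max_wf(w)$. Inequalities between series are pointwise. The product of two series is
$$(fg)(w)=\sum_{uv=w}f(u)g(v).$$

### 2.2 Probabilistic grammars and automata

**Definition 1.** A PCFG is a tuple $G=\langle\Sigma,V,R,P,S\rangle$, where:

- $V$ is a finite set of non-terminals and $S\in V$ is the start symbol;
- $R\subset V\times(V\cup\Sigma)^\star$ is a finite set of rules;
- $P:R\to[0,1]$ is such that the probabilities of the rules of each non-terminal sum to at most 1.

The probability of a derivation is the product of the probabilities of the rules it applies. We denote by $\mu_A(w)$ the total probability of the leftmost derivations of $w$ from $A$, and write $Pr_G=\mu_S$. We always have $\|\mu_A\|_1\le1$, and do not assume equality.

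The grammar is in *normal form* if every rule is of the type $A\to a$ or $A\to BC$. A derivation of $w$ then has $2|w|-1$ steps. For a family $x=(x_A)_{A\in V}$ of series that are null on $\lambda$, let
$$\Phi_A(x)=\sum_{A\to a}P(A\to a)\,\mathbb 1_a+\sum_{A\to BC}P(A\to BC)\,x_Bx_C,$$
where $\mathbb 1_a$ is the indicator of the string $a$. The value $\Phi_A(x)(w)$ depends only on strings shorter than $w$, and $\mu=\Phi(\mu)$.

As in [3], a PFA $\mathcal A$ with $n$ states is given by a row vector $\mathbf S$, matrices $\mathbf M_a$ for $a\in\Sigma$, and a column vector $\mathbf F$, all non-negative. With $\mathbf M_\Sigma=\sum_a\mathbf M_a$, they satisfy $\mathbf{S1}=1$, $\mathbf M_\Sigma\mathbf 1+\mathbf F=\mathbf 1$ and $\mathbf M_\Sigma^i\to0$. For $w=a_1\cdots a_j$ we write $\mathbf M_w=\mathbf M_{a_1}\cdots\mathbf M_{a_j}$, so that $Pr_{\mathcal A}(w)=\mathbf{SM}_w\mathbf F$. Every PFA can be written as a PCFG.

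### 2.3 About long strings

A *straight-line program* is a sequence of definitions, each naming either a letter or the concatenation of two strings named earlier. Our algorithm for grammars returns its non-empty strings in this form.

To compare such strings we use the deterministic data structure of Mehlhorn, Sundar and Uhrig [14]. It maintains a family of strings under creation of letters and non-destructive concatenation. Each string receives an integer signature, and two strings are equal if and only if their signatures are. If all lengths are at most $b$, the $m$th operation takes time polynomial in $\log b$ and $\log m$.

### 2.4 The problems

Numbers in an instance are fractions written in binary. We write $O^*(T)$ for $T$ times a polynomial in $\log T$ and the size of the instance. Time counts bit operations unless arithmetic operations are specified. We denote by $p^*$ the probability of a consensus string.

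**Name:** Most probable string (MPS)
**Instance:** A machine $\mathcal M$ and $0<p<1$
**Question:** Is there a string $w$ such that $Pr_{\mathcal M}(w)>p$?

The bounded problem BMPS of [3] also requires $|w|\le b$, with $b$ given in unary. We drop this restriction and allow a tolerance on one side.

**Name:** Approximate most probable string (AMPS)
**Instance:** A machine $\mathcal M$ and $0<p,\varepsilon<1$
**Question:** Find a string of probability larger than $p$, or answer **false**. The answer **false** is allowed only if no string has probability larger than $p+\varepsilon$.

We will in fact compute a stronger object.

**Definition 2.** An *$\varepsilon$-summary* of $G$ is a series $f$ with finite support and rational values such that
$$\forall w\in\Sigma^\star,\qquad Pr_G(w)-\varepsilon\le f(w)\le Pr_G(w).$$

## 3 Solving the problem without a length bound

### 3.1 Discounted probabilities

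In this subsection $G$ is in normal form and $k$ is a positive integer. Given a vector of *discounts* $\theta\in\mathbb R_{\ge0}^V$, we define by induction on $|w|$
$$x^\theta_A(\lambda)=0,\qquad x_A^\theta(w)=\big(\Phi_A(x^\theta)(w)-\theta_A\big)_+ .$$
The *loss* is $\ell^\theta=\mu-x^\theta$. Another induction on $|w|$ gives:

**Property 1.** Increasing the discounts or decreasing the rule probabilities can only decrease $x^\theta$. In particular, $0\le x^\theta\le x^0=\mu$.

We say that a series $f$ is *$k$-flat* if $k\|f\|_\infty\le\|f\|_1$.

**Property 2.** A countable non-negative combination of $k$-flat series is $k$-flat, provided its mass is finite. If $f$ is $k$-flat and $g$ is any series, then $fg$ and $gf$ are $k$-flat.

*Proof.* The first claim holds because the mass is additive and $\|\cdot\|_\infty$ is subadditive. For the second, distinct factorizations $w=uv$ have distinct suffixes $v$. Hence $\|fg\|_\infty\le\|f\|_\infty\|g\|_1$, whereas $\|fg\|_1=\|f\|_1\|g\|_1$. The case of $gf$ is symmetric. ■

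The key lemma says that a discount does little harm as long as many strings survive it.

**Lemma 1.** Suppose that, for each $A\in V$, either $\theta_A=0$ or the support of $x^\theta_A$ has at least $k$ strings. Then $\ell^\theta_A(w)\le1/k$ for all $A$ and $w$.

*Proof.* Write $x=x^\theta$ and $\ell=\ell^\theta$. The amount removed at $A$ is the series
$$r_A=\Phi_A(x)-x_A=\min(\Phi_A(x),\theta_A)\le\mu_A.$$
If $\theta_A=0$ it is null. Otherwise it is at most $\theta_A$ everywhere, and equal to $\theta_A$ on at least $k$ strings. In both cases it is $k$-flat.

Define a linear operator on families of series by
$$(Jg)_A=\sum_{A\to BC}P(A\to BC)\,(g_B\,\mu_C+x_B\,g_C).$$
Since $\mu_B\mu_C-x_Bx_C=\ell_B\mu_C+x_B\ell_C$, we have
$$\ell=r+\Phi(\mu)-\Phi(x)=r+J\ell .$$
So $\ell=\sum_{i<j}J^ir+J^j\ell$ for every $j$. The families $\mu$, $x$ and $\ell$ are null on $\lambda$, so $J^j\ell$ is null on all strings of length at most $j$. It follows that $\ell=\sum_{i\ge0}J^ir$.

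By Property 2 each $(J^ir)_A$ is $k$-flat, and hence so is $\ell_A$. Therefore $k\|\ell_A\|_\infty\le\|\ell_A\|_1\le\|\mu_A\|_1\le1$. ■

Raising the discount of one non-terminal may shrink the support of another, so the hypothesis of Lemma 1 is hard to maintain for all of them together. The next lemma lets us treat them separately.

**Lemma 2.** For all discounts $\theta$ and $\theta'$, we have $\ell^{\theta+\theta'}\le\ell^\theta+\ell^{\theta'}$.

*Proof.* We begin with an inequality between numbers. Suppose that $0\le y_i,z_i\le m_i$ and $x_i\ge(y_i+z_i-m_i)_+$ for $i=1,2$. Then
$$x_1x_2\ge y_1y_2+z_1z_2-m_1m_2. \tag{1}$$
Indeed, if $y_1+z_1\le m_1$, the right-hand side is at most $(y_1+z_1-m_1)m_2\le0$. The case $y_2+z_2\le m_2$ is symmetric. In the remaining case,
$$\begin{aligned}x_1x_2&\ge(y_1+z_1-m_1)(y_2+z_2-m_2)\\&=y_1y_2+z_1z_2-m_1m_2+(m_1-y_1)(m_2-z_2)+(m_1-z_1)(m_2-y_2),\end{aligned}$$
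and the last two terms are non-negative.

Now let $x=x^{\theta+\theta'}$, $y=x^\theta$ and $z=x^{\theta'}$. We must prove that
$$x_A(w)\ge y_A(w)+z_A(w)-\mu_A(w),$$
and we use induction on $|w|$. If $y_A(w)=0$ or $z_A(w)=0$, the right-hand side is at most 0. Otherwise, we apply (1) to each binary rule and each factorization of $w$ into non-empty strings. A rule $A\to a$ contributes equally to $\Phi(x)$, $\Phi(y)$, $\Phi(z)$ and $\Phi(\mu)$. We obtain
$$\begin{aligned}\Phi_A(x)(w)&\ge\Phi_A(y)(w)+\Phi_A(z)(w)-\mu_A(w)\\&=y_A(w)+\theta_A+z_A(w)+\theta'_A-\mu_A(w).\end{aligned}$$
It remains to subtract $\theta_A+\theta'_A$. ■

Finally, a very small discount is harmless even when few strings survive.

**Lemma 3.** If all discounts are equal to $\sigma$, with $0<\sigma\le1/(2k)$, then for all $A$ and $w$,
$$\ell_A^{\sigma\mathbf 1}(w)\le\frac1k+4k\sigma|w|.$$

*Proof.* Build a grammar $G'$ with $k$ new letters $\#_1,\dots,\#_k$. Multiply all rule probabilities by $1-2k\sigma$, and give every non-terminal $A$ the rules $A\to\#_i$, each with probability $2\sigma$. Let $\mu'$ and $x'$ be the exact and the discounted probabilities in $G'$. Since $x'_A(\#_i)=\sigma>0$, Lemma 1 gives $\mu'-x'\le1/k$.

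Let $w\in\Sigma^+$. The new rules play no part for $w$, so $x'_A(w)\le x_A^{\sigma\mathbf 1}(w)$ by Property 1. Moreover,
$$\mu'_A(w)=(1-2k\sigma)^{2|w|-1}\mu_A(w)\ge\mu_A(w)-4k\sigma|w|.$$
Combining the three inequalities gives the result. ■

### 3.2 Solving by discounting

**Theorem 1.** Given any PCFG $G$ and $0<\varepsilon<1$, an $\varepsilon$-summary of $G$ can be computed deterministically in time $O^*(\varepsilon^{-2})$. Hence AMPS can be solved for PCFG within the same time.

```
Data:   a PCFG G in normal form with n non-terminals, 0 < ε < 1
Result: an ε-summary of G
begin
    k = ⌈(2n+2)/ε⌉;  b = 2^n k²;  τ = 1/(8k²b);
    foreach A ∈ V do θ_A = τ;
  start:
    empty the chart T and the agenda W;        // absent entries are 0
    foreach rule A → a do W[A,a] += P(A → a);
    while W is not empty do
        remove from W an entry (A,w) with |w| minimal; let s be its value;
        t = τ·⌊(s − θ_A)/τ⌋;
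        if t > 0 then
            T_A(w) = t;
            if T_A has k entries then
                θ_A = 2θ_A;  goto start;
            foreach rule D → BC, u in T_B, v in T_C
                    such that (A,w) ∈ {(B,u),(C,v)} and |uv| ≤ b do
                W[D,uv] += P(D → BC)·T_B(u)·T_C(v);
    return T_S
```

**Algorithm 1.** `Summary`: discounts are doubled until the chart stays small.

*Proof.* We treat grammars in normal form here. The Appendix reduces the general case to this one. A *pass* is an execution of Algorithm 1 from the label `start` to the next jump or return.

*What a pass computes.* For the current discounts, define by induction on $|w|$
$$\hat x_A(w)=\tau\left\lfloor\frac{\big(\Phi_A(\hat x)(w)-\theta_A\big)_+}{\tau}\right\rfloor .$$
Rounding removes at most $\tau$, so by induction
$$x^{\theta+\tau\mathbf 1}\le\hat x\le x^\theta. \tag{2}$$

Processing a string only affects agenda entries of strictly longer strings. Entries therefore leave the agenda by non-decreasing length, each at most once. Each triple made of a rule $D\to BC$, a string $u$ in $T_B$ and a string $v$ in $T_C$ is considered exactly once, when the later of its two entries is stored. Thus, when $(A,w)$ is removed, its value is $\Phi_A(\hat x)(w)$. In an uninterrupted pass, a pair $(A,w)$ with $|w|\le b$ that never enters the agenda has $\Phi_A(\hat x)(w)=0$.

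Consequently every stored value equals $\hat x_A(w)$, and an uninterrupted pass ends with $T=\hat x$ on $\Sigma^{\le b}$.

*Interrupted passes.* Let $\mathbf e_A$ be the unit vector of $A$. Suppose that a pass is interrupted at $A$. By (2), the support of $x^\theta_A$ has at least $k$ strings. By Property 1 this remains true if all the other discounts are set to 0. Lemma 1 then gives, for the value of $\theta_A$ before it is doubled,
$$\ell^{\theta_A\mathbf e_A}\le1/k. \tag{3}$$

An interruption also requires $\theta_A<s\le1$. So each discount is doubled at most $\lceil\log_2(1/\tau)\rceil=O(n+\log k)$ times, and the algorithm halts.

*The error.* Let $\theta$ now be the final vector, and $U$ the set of non-terminals whose discount was doubled at least once. Then
$$\theta+\tau\mathbf 1\le2\tau\mathbf 1+2\sum_{A\in U}\frac{\theta_A}{2}\,\mathbf e_A .$$
Let $|w|\le b$. We use first (2), Property 1 and Lemma 2, and then Lemma 3 and (3):
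$$\begin{aligned}0\le\mu_S(w)-T_S(w)&\le\ell_S^{2\tau\mathbf 1}(w)+2\sum_{A\in U}\ell_S^{(\theta_A/2)\mathbf e_A}(w)\\&\le\frac1k+8k\tau b+\frac{2n}k=\frac{2n+2}{k}\le\varepsilon .\end{aligned}$$
If $|w|>b$, then $T_S(w)=0$, and $\mu_S(w)<1/k\le\varepsilon$ by Theorem 3, which is proved independently in Section 4. Hence $T_S$ is an $\varepsilon$-summary.

*The cost.* A pass considers at most $|R|k^2$ triples. The total number of steps is therefore
$$O\big(|R|\,k^2\,n(n+\log k)\big)=O\!\left(\frac{|R|\,n^3\,(n+\log\frac1\varepsilon)}{\varepsilon^2}\right).$$
Strings are kept in the structure of Section 2.3. The chart and the agenda are balanced search trees indexed by length, signature and non-terminal. Chart values are multiples of $\tau$, and agenda values are multiples of $\tau^2/d$, where $d$ is a common denominator of the rule probabilities. All these values lie in $[0,1]$. Since $\log b$ and $\log(1/\tau)$ are $O(n+\log k)$, each step takes time polynomial in the size of the instance.

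Recording one contributing pair $(u,v)$ with each entry of length at least 2 gives a straight-line program for the whole chart, with at most $nk$ definitions.

Finally, to solve AMPS from an $\varepsilon$-summary $f$, we return a string with $f(w)>p$ if there is one, and **false** otherwise. ■

For grammars in normal form, Theorem 1 also gives back an exact polynomial solution of BMPS. A $p$-summary has every string of probability larger than $p$ in its support, so it suffices to expand and parse those that respect the length bound.

### 3.3 Consensus strings and distances

**Corollary 1.** Let $G$ and $H$ be PCFG and $0<\eta,\varepsilon<1$.

1. If $G$ has $p^*>0$, a string of probability at least $(1-\eta)p^*$ can be found in time $O^*((\eta p^*)^{-2})$, without knowing $p^*$.
2. The distance $\|Pr_G-Pr_H\|_\infty$ can be computed within $\varepsilon$ in time $O^*(\varepsilon^{-2})$.
3. The distance $\|Pr_G-Pr_H\|_2$ can be computed within $\varepsilon$ in time $O^*(\varepsilon^{-4})$.

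*Proof.* For item 1, compute $\varepsilon$-summaries $f$ for $\varepsilon=1/2,1/4,\dots$ until $\|f\|_\infty\ge\varepsilon/\eta$. This happens at the latest when $\varepsilon\le\eta p^*/2$. On stopping we have $\varepsilon\le\eta p^*$, so a string maximizing $f$ has probability at least $p^*-\varepsilon\ge(1-\eta)p^*$.

For items 2 and 3, compute $\delta$-summaries $f$ of $G$ and $g$ of $H$, and match their strings by inserting both programs in one signature structure. The functions $Pr_G-Pr_H$ and $f-g$ differ by at most $\delta$ at each string, which gives item 2 with $\delta=\varepsilon$. Furthermore,
$$\|Pr_G-f\|_2^2\le\|Pr_G-f\|_\infty\,\|Pr_G-f\|_1\le\delta,$$
and likewise for $H$. For item 3, take $\delta=\varepsilon^2/16$ and evaluate $\|f-g\|_2$ within $\varepsilon/2$. ■

For these two distances, with time measured in $1/\varepsilon$, this answers the question of [5].

### 3.4 An exact computation in the case of PFA

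The search of [3] keeps a prefix $u$ when $Pr_{\mathcal A}(u\Sigma^\star)>p$. This can keep about $1/p$ prefixes of every length up to $b$: consider an automaton that writes a few random bits and then stays in a loop for a very long time.

As in [4], we prune with an upper bound on the probability of each single extension of $u$. Our bound has the additional property of being summable over all prefixes. Let
$$\mathbf N=\sum_{u\in\Sigma^\star}\mathbf M_u=(I-\mathbf M_\Sigma)^{-1},\qquad\mathbf h[q]=\frac1{\mathbf N[q,q]},\qquad\varphi(u)=\mathbf{SM}_u\mathbf h .$$
Since $\mathbf N[q,q]\ge1$, the entries of $\mathbf h$ lie in $(0,1]$.

**Lemma 4.** For all $u$ and $v$, $Pr_{\mathcal A}(uv)\le\varphi(u)$. Moreover, $\sum_{u\in\Sigma^\star}\varphi(u)\le n$.

*Proof.* Let $g_q(v)$ be the probability, starting in $q$, of writing $v$ and halting without ever returning to $q$. Cutting each path at its last visit to $q$ gives
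$$(\mathbf M_v\mathbf F)[q]=\sum_{v'v''=v}\mathbf M_{v'}[q,q]\,g_q(v''). \tag{4}$$
Summing (4) over all $v$ gives $1=\mathbf N[q,q]\,\|g_q\|_1$, that is, $\|g_q\|_1=\mathbf h[q]$. In (4) the strings $v''$ are distinct and $\mathbf M_{v'}[q,q]\le1$. Hence $\mathbf M_v\mathbf F\le\mathbf h$, which proves the first claim.

Cutting paths at their first visit to $q$ gives $(\mathbf{SN})[q]=\rho_q\,\mathbf N[q,q]$, where $\rho_q$ is the probability of ever visiting $q$. Therefore $\sum_u\varphi(u)=\mathbf{SNh}=\sum_q\rho_q\le n$. ■

Summing over the prefixes of a single string $w$, we get
$$(|w|+1)\,Pr_{\mathcal A}(w)\le n. \tag{5}$$
This is essentially the bound that follows from [16], whose proof also sums over intermediate times. Lemma 4 says more: the strings of probability larger than $p$ have, all together, at most $n/p$ prefixes.

**Theorem 2.** For a PFA with $n$ states, MPS can be solved exactly with $O(|\Sigma|n^3/p)$ arithmetic operations, and a consensus string can be found with $O(|\Sigma|n^3/p^*)$ arithmetic operations. Counting bit operations, AMPS can be solved in time $O^*(1/p)$, which is polynomial in $\log(1/\varepsilon)$.

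```
Data:   a PFA ⟨Σ, S, M, F⟩, 0 < p < 1
Result: all strings of probability larger than p, as nodes of a prefix tree
begin
    compute h;
    push(Q, (λ, S));
    while Q is not empty do
        (w, V) = pop(Q);
        if V·F > p then report (w, V·F);
        foreach a ∈ Σ do
            V' = V·M_a;
            if V'·h > p then push(Q, (wa, V'));
```

**Algorithm 2.** `MPS_exact`: the prefix search of [3] with a new test and no length bound.

*Proof.* If $Pr_{\mathcal A}(w)>p$, every prefix of $w$ passes the test by Lemma 4, so $w$ is reported. By the same lemma at most $1+n/p$ prefixes are pushed. Each costs $O(|\Sigma|n^2)$ operations, and computing $\mathbf h$ costs $O(n^3)$.

For the consensus string, run the algorithm with $p=1/2,1/4,\dots$ until some string is reported, and return the best string of that run. The last threshold is at least $p^*/2$, and the costs form a geometric sum.

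For AMPS, round the entries of the initial vector and of each $\mathbf V'$ down to multiples of $2^{-t}$, where $t=\lceil\log_2(n^2/(p\varepsilon))\rceil$. Values only decrease, so the bound on the number of prefixes still holds and every reported string has probability larger than $p$.

The rows of each $\mathbf M_a$ sum to at most 1, so the vector of a prefix $u$ loses a total mass of at most $(|u|+1)n2^{-t}$. If $Pr_{\mathcal A}(w)>p+\varepsilon$, then by (5) this loss is at most $\varepsilon$ for every prefix of $w$. As $\mathbf h$ and $\mathbf F$ have entries in $[0,1]$, the string $w$ is still reported. ■

## 4 How long can a probable string be?

Algorithm 1 needs a length bound $b$ with polynomially many digits. The bounds of [3] are chosen so that the whole tail $Pr(\Sigma^{>b})$ is small, and for grammars this asks too much.

Take $A_0\to a$, and let $A_i$ rewrite to $A_iA_i$ or to $A_{i-1}$, with probability $1/2$. The generating function of the lengths from $A_m$ is $1-(1-z)^{2^{-m}}$. Evaluating it at $z=1-1/b$, with $b\ge2$, gives $Pr(\Sigma^{\le b})\le2^{2-m}\ln b$. So the median length is doubly exponential.

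Individual probable strings are much shorter.

**Theorem 3.** Let $G$ be a PCFG in normal form with $n$ non-terminals and arbitrary real rule probabilities. Then
$$\sum_{j\ge1}j\,Pr_G(\Sigma^j)^2\le2^{n-1}.$$
In particular, a string of probability $p>0$ has length at most $2^{n-1}/p^2$.

The proof uses the classical area method for multivalent functions [10]. It also uses Bézout's inequality [7]: a system of $n$ polynomial equations in $n$ complex unknowns, of degrees at most $d_1,\dots,d_n\ge1$, has at most $d_1\cdots d_n$ isolated solutions.

*Proof.* Let $F_A(z)=\sum_w\mu_A(w)z^{|w|}$. These functions are analytic in the open unit disc $\mathbb D$, map it into itself and vanish at 0. The vector $F(z)$ satisfies
$$F(z)=cz+\Psi(F(z)),\qquad c_A=\sum_aP(A\to a),\qquad\Psi_A(\xi)=\sum_{A\to BC}P(A\to BC)\,\xi_B\xi_C .$$
We may assume that $F_S$ is not null. It is then not constant, and $c_E\ne0$ for some non-terminal $E$.

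Let $\Psi'$ be the Jacobian matrix of $\Psi$. The analytic function $\det(I-\Psi'(F(z)))$ equals 1 at $z=0$, so its set $Z$ of zeros in $\mathbb D$ is countable. Fix $y\notin F_S(Z)$ and consider the following system in $(z,\xi)\in\mathbb C^{1+n}$:
$$\xi=cz+\Psi(\xi),\qquad\xi_S=y. \tag{6}$$

Suppose that $z_0\in\mathbb D$ and $F_S(z_0)=y$. Then $z_0\notin Z$. By the implicit function theorem, all solutions of $\xi=cz+\Psi(\xi)$ near $(z_0,F(z_0))$ are of the form $(z,F(z))$. The zeros of $F_S-y$ are isolated, so $(z_0,F(z_0))$ is an isolated solution of (6).

The equation of $E$ gives $z=(\xi_E-\Psi_E(\xi))/c_E$. Substituting this in (6) preserves isolated solutions, and leaves $n-1$ equations of degree at most 2 and one linear equation in $\xi$. By Bézout's inequality there are at most $2^{n-1}$ such points $z_0$.

Let $N(y)$ be the number of preimages of $y$ under $F_S$. We have shown that $N(y)\le2^{n-1}$ outside a countable set. Integration in polar coordinates and the change of variables formula give
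$$\pi\sum_{j\ge1}j\,Pr_G(\Sigma^j)^2=\iint_{\mathbb D}|F_S'|^2=\iint_{\mathbb D}N\le\pi\,2^{n-1}.\qquad■$$

Equality holds for the grammar with rules $A_1\to a$ and $A_{i+1}\to A_iA_i$, all of probability 1, and start symbol $A_n$.

## 5 Can the algorithms be improved?

### 5.1 Grammars need a tolerance

The following uses the standard encoding of binary integers by one-letter grammars.

**Proposition 1.** MPS is $\mathcal{NP}$-hard for PCFG over one letter with $p=1/2$. Unless $\mathcal P=\mathcal{NP}$, AMPS for PCFG cannot be solved in time polynomial in the size of the grammar, $1/p$ and $\log(1/\varepsilon)$.

*Proof.* Take an instance $c_1,\dots,c_m,t$ of Subset Sum. With the rules $D_0\to a$ and $D_{j+1}\to D_jD_j$, the binary expansion of an integer $c$ gives a short sequence $[c]$ of non-terminals that derives only $a^c$. Add the following rules, each with probability $1/2$:
$$S\to[t],\qquad S\to X_1\cdots X_m,\qquad X_i\to[c_i],\qquad X_i\to\lambda .$$
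If $N$ subsets sum to $t$, then $a^t$ has probability $1/2+N2^{-m-1}$. Every other string has probability at most $1/2$. So MPS decides whether $N>0$, and so does AMPS with $\varepsilon=2^{-m-2}$. ■

### 5.2 The dependence on $1/p$ cannot be sublinear

The strong exponential time hypothesis (SETH) [11] implies that there is no $\gamma>0$ for which satisfiability of CNF formulas with $v$ variables can be decided in time $2^{(1-\gamma)v}$ times a polynomial in the size of the formula. We follow the clause-by-clause reductions of [8, 2], keeping track of the threshold.

**Proposition 2.** Assume SETH and let $0<\gamma<1$. For acyclic PFA over two letters, neither MPS nor AMPS can be solved in time $O^*(p^{-1+\gamma})$, and AMPS cannot be solved in time $O^*(\varepsilon^{-1+\gamma})$.

*Proof.* Take a formula with $v$ variables and $c\ge2$ clauses. The automaton chooses a clause uniformly and writes $v$ uniform bits, remembering whether they satisfy that clause. If they do, it halts. Otherwise it writes one more uniform bit and halts. This needs $O(cv)$ states.

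An assignment that satisfies $s$ clauses has probability $2^{-v}s/c$, and a string of length $v+1$ has probability at most $2^{-v-1}$. Let
$$p=2^{-v}(1-1/c),\qquad\varepsilon=2^{-v}/(2c).$$
If the formula is satisfiable, then $p^*=2^{-v}>p+\varepsilon$. Otherwise $p^*\le p$. Since $1/p\le2^{v+1}$ and $1/\varepsilon=c\,2^{v+1}$, each of the stated running times would contradict SETH. ■

## 6 Conclusion

The following results have been established:

1. For every PCFG, the probabilities of all strings can be approximated within $\varepsilon$ in deterministic time $O^*(\varepsilon^{-2})$, with no bound on their length. The tolerance cannot be removed unless $\mathcal P=\mathcal{NP}$.
2. A string within a factor $1-\eta$ of the consensus can be found in time $O^*((\eta p^*)^{-2})$. The $L_\infty$ and $L_2$ distances between PCFG can be approximated in time polynomial in their size and $1/\varepsilon$.
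3. For PFA, MPS can be solved exactly with $O(|\Sigma|n^3/p)$ arithmetic operations, and AMPS with $O^*(1/p)$ bit operations. Under SETH, neither can be solved with $O^*(p^{-1+\gamma})$ bit operations.
4. In a grammar in normal form with $n$ non-terminals, a string of probability $p$ has length at most $2^{n-1}/p^2$.

For grammars, the best exponent of $1/\varepsilon$ lies between 1 (under SETH) and 2, and we leave its value open. Our algorithms also use the structure of the machine, whereas the Monte Carlo algorithm of [3] only needs to sample and to parse. It remains to be seen for which other machines the length bound can be removed.

## Appendix: arbitrary grammars

We complete the proof of Theorem 1. Putting a grammar in normal form may require irrational probabilities, so the conversion has to be approximate. Here *Chomsky normal form* means the normal form of Section 2.2, possibly with an additional rule $S\to\lambda$, in which case $S$ occurs on no right-hand side. Deleting this rule does not change the probability of any non-empty string.

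We use the following result of Etessami, Stewart and Yannakakis [6, Theorem 5.2].

> Given a PCFG $G$ and a rational $\delta>0$ in binary, one can compute in polynomial time a PCFG $G_\delta$ in Chomsky normal form with the following property. There is a PCFG $H_\delta$, with the same non-terminals and rules as $G_\delta$ and with real probabilities, such that $Pr_{H_\delta}=Pr_G$ and corresponding rule probabilities in $G_\delta$ and $H_\delta$ differ by at most $\delta$.

*Long strings.* Compute $G_{1/2}$, let $n_0$ be its number of non-terminals, and set $b_0=\lceil2^{n_0}/\varepsilon^2\rceil$. By Theorem 3 applied to $H_{1/2}$, every string longer than $b_0$ has $Pr_G(w)<\varepsilon$.

*Short strings.* Compute $G_\delta$ for $\delta=2^{-i}$, $i=1,2,\dots$, until its number $r$ of rules satisfies
$$(2b_0+1)\,r\,\delta\le\varepsilon/4 .$$
Here $r$ is polynomial in $i$ and the size of $G$, and $\log b_0$ is polynomial in the size of the instance. So this takes polynomial time.

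Run the random leftmost derivations of $G_\delta$ and $H_\delta$ together, counting any missing probability at a non-terminal as failure. As long as the two derivations agree, their next choices are at total variation distance at most $r\delta$. They can therefore be coupled so as to differ with probability at most $r\delta$. Whether a derivation produces $w$ is decided within its first $2|w|+1$ steps. Hence
$$|Pr_{G_\delta}(w)-Pr_G(w)|\le\varepsilon/4\qquad\text{whenever }|w|\le b_0 .$$

*The summary.* Compute an $(\varepsilon/2)$-summary $g$ of $G_\delta$. To do so, run Algorithm 1 without the rule $S\to\lambda$, and let $g(\lambda)$ be the probability of that rule, or 0 if it is absent. Return
$$f(w)=\begin{cases}\big(g(w)-\varepsilon/4\big)_+&\text{if }|w|\le b_0,\\0&\text{otherwise.}\end{cases}$$
For $|w|\le b_0$ we have $Pr_G(w)-3\varepsilon/4\le g(w)\le Pr_G(w)+\varepsilon/4$, and therefore $Pr_G(w)-\varepsilon\le f(w)\le Pr_G(w)$. For longer strings the same two inequalities hold by the choice of $b_0$. So $f$ is an $\varepsilon$-summary of $G$, and the total time is $O^*(\varepsilon^{-2})$. ■
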